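\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A short proof that noncolliding Brownian motions and squared Bessel
processes started from orthogonal ensembles are Pfaffian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Katori showed that the noncolliding Brownian motion and the noncolliding squared
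Bessel process of index $\nu>-1$, with $N<\infty$ particles, are Pfaffian processes
when started from the Gaussian and the Laguerre orthogonal ensemble, respectively.
We give a short direct proof. The formulas of Andr\'eief and de Bruijn and one
triangular elimination express each correlation function at positive times as a
quotient of two finite Pfaffians, by the same argument for even and odd $N$.
For even $N$, the Hermite and Laguerre series for the correlation kernels then
follow from one expansion of the single-particle transition density, and we prove
that they converge absolutely. They agree with Katori's formulas, up to a
conjugation, once a sign, the order of two times and a missing superscript in the
latter are corrected.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

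This paper concerns two systems of $N$ diffusing particles conditioned never to
meet: the {\it noncolliding Brownian motion} (BM), which is Dyson's model with
$\beta=2$ \cite{Dys62}, and the {\it noncolliding squared Bessel process}
(BESQ$^{(\nu)}$) with $\nu>-1$ \cite{KO01,KT11}. We treat them together.
The state space $\Lambda$ and the transition density $p$ of one particle are
\begin{align*}
&\text{BM:} && \Lambda=\R, &&
p(t,y|x)=\frac{1}{\sqrt{2\pi t}}\,e^{-(x-y)^2/2t},\\
&\text{BESQ}^{(\nu)}\text{:} && \Lambda=(0,\infty), &&
p(t,y|x)=\frac1{2t}\Big(\frac yx\Big)^{\nu/2}e^{-(x+y)/2t}
I_\nu\Big(\frac{\sqrt{xy}}{t}\Big),
\end{align*}
where $I_\nu$ is the modified Bessel function.
Put $\W=\{\x\in\Lambda^N:x_1<\dots<x_N\}$ and $h_N(\x)=\prod_{j<k}(x_k-x_j)$.
The noncolliding process is the Markov process on $\W$ with transition density
$h_N(\x)^{-1}\det_{j,k}[p(t,y_k|x_j)]\,h_N(\y)$.
From a deterministic initial configuration it is determinantal \cite{KT10,KT11}.

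We start it instead from the probability density $Z^{-1}h_N(\x)\prod_jw(x_j)$ on
$\W$, where $\sigma>0$ and
\begin{equation}\label{eq:w}
w(x)=\frac1\sigma e^{-x^2/2\sigma^2}\quad\text{(BM)},\qquad
w(x)=\frac1{\sigma^2}\Big(\frac x{\sigma^2}\Big)^ae^{-x/2\sigma^2},\ a>-1
\quad\text{(BESQ$^{(\nu)}$)}.
\end{equation}
These laws are the Gaussian and the Laguerre orthogonal ensemble.
For $0=t_0<t_1<\dots<t_M$, the configurations at times $t_1,\dots,t_M$ then have
the joint density
\begin{equation}\label{eq:joint}
\mathsf p(\x^{(1)},\dots,\x^{(M)})
=\frac{h_N(\x^{(M)})}{Z}\int_{\W}d\x^{(0)}\prod_{j=1}^Nw(x^{(0)}_j)
\prod_{m=1}^M\det_{j,k}\big[p(t_m-t_{m-1},x^{(m)}_k|x^{(m-1)}_j)\big].
\end{equation}
This expression is symmetric in the coordinates of each $\x^{(m)}\in\Lambda^N$,
and it vanishes when two of them coincide.

Let $z_i=(s_i,y_i)$, $1\le i\le n$, be distinct space-time points with
$0<s_1\le\dots\le s_n$. Let $t_1<\dots<t_M$ be the times that occur among them,
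with multiplicities $N_1,\dots,N_M\le N$. The multitime correlation function is
\begin{equation}\label{eq:rho}
\rho(z_1,\dots,z_n)=\int\mathsf p(\x^{(1)},\dots,\x^{(M)})
\prod_{m=1}^M\frac{dx^{(m)}_{N_m+1}\cdots dx^{(m)}_N}{(N-N_m)!},
\end{equation}
where the first $N_m$ coordinates of $\x^{(m)}$ are the $y_i$ with $s_i=t_m$ and
the others range over $\Lambda$. The process is called {\it Pfaffian} if there is
a $2\times2$ matrix kernel $\A(z,z')=-\A(z',z)^{\mathsf T}$, continuous in the
space variables, such that for all such points
\begin{equation}\label{eq:pf}
\rho(z_1,\dots,z_n)=\Pf\big[\A(z_i,z_j)\big]_{1\le i,j\le n}.
\end{equation}

Katori \cite{K12} proved that both processes are Pfaffian (the second for
$-1<a\le\nu$) and gave series for the kernels when $N$ is even. He identified the
processes with rescaled time reversals of temporally inhomogeneous systems started
at the origin, and took the Pfaffian structure and the kernels of those systems
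from \cite{NKT03,KNT04,KT07}. A second route goes through general theorems on
densities of the form (\ref{eq:joint}). These grew out of the work of Pandey and
Mehta \cite{PM83} and were developed with quaternion determinants in
\cite{NF99,FNH99}; Nagao \cite{Nag07} reviews the formulas for both parities of $N$.
The shortest proof of such a theorem known to us is that of Borodin and Rains
\cite[Theorem 1.9]{BR05}. They realize the measure as a conditional Pfaffian
$L$-ensemble, find the correlations of these ensembles from complementary minors
and inclusion--exclusion, and invert a block matrix indexed by the whole state space.
Their state space is finite and their $N$ is even. To deduce Katori's theorems one
must still pass to the continuum, treat odd $N$, and evaluate the kernel.

Here we prove Katori's theorems directly from (\ref{eq:joint}), for all $\nu>-1$
and $a>-1$. The key lemma says that $\rho(z_1,\dots,z_n)$ is proportional to the
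Pfaffian that gives the normalization constant, with two rows and columns added
for each $z_i$. Its proof is an elimination in a finite triangular system.
It needs no auxiliary process, Fredholm Pfaffian, operator inversion or
discretization, and odd $N$ requires only one more row and column. The kernel is
then a Gram matrix of projections. For even $N$ the projection truncates an
expansion of $p$, which produces Katori's series. His printed formulas need three
small corrections, listed in Remark \ref{rem:corr}, and it is the corrected
formulas that we prove.

Several ingredients are borrowed. Applying the formulas of Andr\'eief \cite{And}
and de Bruijn \cite{dB55} to a perturbed reference measure is the method of Tracy
and Widom \cite{TW98} and Rains \cite{Rai00}. Bordered Pfaffians like ours count
nonintersecting paths with both fixed and free endpoints in Stembridge's work
\cite{Ste90}, and their reduction to the form (\ref{eq:pf}) is a classical identity
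(see \cite{Knu96}). Martingale polynomials are used for deterministic initial
configurations in \cite{K14}. The skew-orthogonal polynomials are known, and we
verify their properties with the differential operator of \cite{AFNM00}.
The change of basis in the expansion of $p$ follows \cite{FNH99,Nag07}.
Our contribution is the short argument that joins these ingredients.

Section 2 states the key lemma and the two theorems, and Section 3 proves them.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Main Results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout, $z=(s,x)$ and $z'=(t,y)$. Let $\cF$ be the space of real measurable
functions $f$ on $[0,\infty)\times\Lambda$ with
$\|f\|=\int_\Lambda|f(0,x)|w(x)dx<\infty$. Functions that agree almost everywhere
are not identified. Let $\cF^*$ be the space of linear functionals on $\cF$.
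Define a skew-symmetric bilinear form on $\cF\oplus\cF^*$ by
\begin{equation}\label{eq:form}
\begin{gathered}
{[f,g]}=\iint_{\Lambda^2}\sgn(y-x)f(0,x)g(0,y)\,w(x)w(y)\,dx\,dy,\\
[f,e]=e(f),\qquad [e,e']=0\qquad(f,g\in\cF,\ e,e'\in\cF^*).
\end{gathered}
\end{equation}
Note that $|[f,g]|\le\|f\|\|g\|$. For vectors $v_i\in\cF\oplus\cF^*$ we write
$\Pf(v_1,\dots,v_{2r})$ for the Pfaffian of the matrix $([v_i,v_j])$.
It is linear in each argument, and it is unchanged when a multiple of one argument
is added to another.

To each point of positive time we attach a functional and a function, and we name
one further functional:
\[
e_{z}(f)=f(z),\qquad G_{z'}(z)=\one(s<t)\,p(t-s,y|x),\qquad
e_*(f)=\int_\Lambda f(0,x)w(x)dx .
\]
For fixed $t>0$, $p(t,y|x)$ is bounded in $x$, uniformly for $y$ in compact subsets
of $\Lambda$. In particular $G_{z'}\in\cF$. Given $f_0,\dots,f_{N-1}\in\cF$, a bold
letter denotes the list of even length
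\[
\bff=(f_0,\dots,f_{N-1})\quad(N\text{ even}),\qquad
\bff=(f_0,\dots,f_{N-1},e_*)\quad(N\text{ odd}).
\]

We call $(q_k)_{k\ge0}$ a family of {\it martingale polynomials} if each
$q_k(s,\cdot)$ is a polynomial of degree exactly $k$ and
\begin{equation}\label{eq:mart}
\int_\Lambda p(t-s,y|x)q_k(t,y)dy=q_k(s,x),\qquad 0\le s<t .
\end{equation}
Let $H_k$ and $L_k^\nu$ be the Hermite and Laguerre polynomials in their standard
normalizations, for the weights $e^{-x^2}$ and $x^\nu e^{-x}$. It is classical that
$s^{k/2}H_k(x/\sqrt{2s})$ for BM and $s^kL^\nu_k(x/2s)$ for BESQ$^{(\nu)}$ satisfy
(\ref{eq:mart}); see, e.g., \cite[Section 3.1]{K14}. Hence so do their translates
under $s\mapsto s+\sigma^2/2$.

\begin{lem}\label{lem:key}
Consider either process, with any $N\ge1$, and let $(q_k)$ be a family of
martingale polynomials. Then $\Pf(\bq)\ne0$ and
\begin{equation}\label{eq:key}
\rho(z_1,\dots,z_n)=\frac{\Pf(\bq,e_{z_1},G_{z_1},\dots,e_{z_n},G_{z_n})}{\Pf(\bq)} .
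\end{equation}
Let $Q$ be the span of the list $\bq$, and let $v^\perp$ be the unique element of
$v+Q$ with $[v^\perp,Q]=0$. Then the process is Pfaffian, with kernel
\begin{equation}\label{eq:gram}
\A(z,z')=
\begin{pmatrix}A_{11}(z,z')&A_{12}(z,z')\\-A_{12}(z',z)&A_{22}(z,z')\end{pmatrix}
=\begin{pmatrix}[e_z^\perp,e_{z'}^\perp]&[e_z^\perp,G_{z'}^\perp]\\[2pt]
[G_z^\perp,e_{z'}^\perp]&[G_z^\perp,G_{z'}^\perp]\end{pmatrix}.
\end{equation}
\end{lem}

For even $N$ the two explicit kernels have a common shape. Each theorem below
specifies functions $\varphi_j,\psi_j$, numbers $d_k>0$, and lower triangular
matrices $\alpha$ and $\beta$, with indices starting at $0$. From these we form
\begin{equation}\label{eq:BC}
B_k=\sum_{j\le k}\alpha_{k,j}\varphi_j,\qquad
C_{2k}=d_k\sum_{j\ge2k+1}\beta_{j,2k+1}\psi_j,\qquad
C_{2k+1}=-d_k\sum_{j\ge2k}\beta_{j,2k}\psi_j .
\end{equation}
For $X,Y\in\{B,C\}$ put
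$T_k^{XY}=\{X_{2k+1}(z)Y_{2k}(z')-X_{2k}(z)Y_{2k+1}(z')\}/d_k$.
The formulas to be proved are, for $s,t>0$ and $x,y\in\Lambda$,
\begin{equation}\label{eq:A}
\begin{aligned}
A_{11}(z,z')&=\sum_{k<N/2}T_k^{BB},\qquad\qquad
A_{22}(z,z')=-\sum_{k\ge N/2}T_k^{CC},\\
A_{12}(z,z')&=\sum_{k<N/2}T_k^{BC}-\one(s<t)\,p(t-s,y|x),\\
A_{12}(z,z')&=-\sum_{k\ge N/2}T_k^{BC}\qquad\text{if }s<t .
\end{aligned}
\end{equation}
We write $\tau=\tau(s)=\sigma^2+2s$.

\begin{thm}\label{thm:BM}
For every $N\ge1$ and $\sigma>0$, the noncolliding BM started from the Gaussian
orthogonal ensemble with weight (\ref{eq:w}) is a Pfaffian process.
For even $N$ its kernel is given by (\ref{eq:BC}) and (\ref{eq:A}), all series
converging absolutely, with
\begin{gather*}
\varphi_j(z)=\Big(\frac{\tau}{\sigma^2}\Big)^{j/2}H_j\Big(\frac x{\sqrt\tau}\Big),
\qquad
\psi_j(z)=\Big(\frac{\sigma^2}{\tau}\Big)^{j/2}H_j\Big(\frac x{\sqrt\tau}\Big)
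\frac{e^{-x^2/\tau}}{2^jj!\sqrt{\pi\tau}},\\
d_k=4^{k+1}\sqrt\pi\,(2k)!,\qquad \alpha_{k,k}=\beta_{k,k}=1,\\
\alpha_{2k+1,2k-1}=-4k\quad(k\ge1),\qquad
\beta_{2\ell+1,2k+1}=4^{\ell-k}\,\ell!/k!\quad(\ell>k).
\end{gather*}
All other entries of $\alpha$ and $\beta$ are zero.
\end{thm}

\begin{thm}\label{thm:BESQ}
For every $N\ge1$, $\sigma>0$, $\nu>-1$ and $a>-1$, the noncolliding
BESQ$^{(\nu)}$ started from the Laguerre orthogonal ensemble with weight
(\ref{eq:w}) is a Pfaffian process. For even $N$ its kernel is given by
(\ref{eq:BC}) and (\ref{eq:A}), all series converging absolutely, with
\begin{gather*}
\varphi_j(z)=\Big(\frac{\tau}{\sigma^2}\Big)^{j}L^\nu_j\Big(\frac x\tau\Big),\qquad
\psi_j(z)=\Big(\frac{\sigma^2}{\tau}\Big)^{j}L^\nu_j\Big(\frac x\tau\Big)
\frac{j!\,x^\nu e^{-x/\tau}}{\Gamma(j+\nu+1)\,\tau^{\nu+1}},\\
d_k=\frac{4\,\Gamma(2k+2a+2)}{(2k+1)!},\qquad
\alpha_{2k,j}=b^+_{2k-j},\qquad
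\alpha_{2k+1,j}=r_kb^+_{2k-1-j}-b^+_{2k+1-j},\\
\beta_{j,2k}=b^-_{j-2k},\qquad
\beta_{j,2k+1}=-\sum_{\ell\ge k}b^-_{j-2\ell-1}\prod_{i=k+1}^{\ell}r_i .
\end{gather*}
Here $r_k=(2k+2a+1)/(2k+1)$, and $b_n^\pm$ is the coefficient of $u^n$ in
$(1-u)^{\mp(2a+1-\nu)}$, with $b^\pm_n=0$ for $n<0$.
\end{thm}

\begin{rem}\label{rem:dict}
These are Theorems 2.2 and 2.3 of \cite{K12} with inessential factors removed.
The quantities called $B_k$, $C_k$, $d_k$ there are $c_k\gamma B_k$,
$c_k\gamma^{-1}C_k$, $c_{2k}c_{2k+1}d_k$ in our notation, where, with
$\kappa=2(\nu-a)$,
\begin{align*}
&\text{BM:} && c_k=2^{-k}\sigma, &&
\gamma(z)=\sigma^{-1}e^{-x^2/2(\sigma^2+s)},\\
&\text{BESQ}^{(\nu)}\text{:} && c_k=\frac{k!\,\sigma^{-\kappa}}{2^{\nu+1}\Gamma(\nu+1)}, &&
\gamma(z)=\sigma^{-\kappa-2}(\sigma^2+s)^{\kappa-\nu}x^ae^{-x/2(\sigma^2+s)} .
\end{align*}
In the second case $\alpha$ and $\beta$ are exactly the matrices of \cite{K12},
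since $b_n^+=\binom{n+\nu-\kappa}{n}$ and $b_n^-=\binom{n-\nu+\kappa-2}{n}$.
The factor $\Gamma(2a+1)\binom{2k+2a+1}{2k+1}$ that appears there, read as a limit
at $a=-1/2$, is our $d_k/4$. The constants $c_k$ cancel in (\ref{eq:A}).
The function $\gamma$ replaces $(e_z,G_z)$ by $(\gamma(z)e_z,\gamma(z)^{-1}G_z)$,
which does not change (\ref{eq:pf}).
\end{rem}

\begin{rem}\label{rem:corr}
After this translation, (\ref{eq:A}) differs in three places from the formulas
printed in \cite{K12} (version dated 3 October 2011).

(i) In $A_{12}$ the order of the times is reversed there. The two cases in the BM
kernel should be $s\ge t$ and $s<t$, and the last term of the BESQ$^{(\nu)}$ entry
should be $-\one(s<t)\,p_-^{(\nu,\kappa)}(t,y;s,x;\sigma^2)$. Indeed, for BM at
$x=y=0$,
\[
T_k^{BC}=\frac{1}{\sqrt{\pi\tau(t)}}\,4^{-k}\binom{2k}{k}
\Big(\frac{\tau(s)}{\tau(t)}\Big)^k ,
\]
so the tail series diverges when $s>t$.

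(ii) The entry $A_{11}$ has the opposite sign there, while $A_{22}$ has ours.
This changes the two-point function, which contains the term $-A_{11}A_{22}$.
That term is not identically zero: for $N=2$ and $s=t$, $A_{11}$ is a nonzero
multiple of $x-y$, and (\ref{eq:mart}) and (\ref{eq:gram}) give
$\iint A_{22}(z,z')B_2(z)B_3(z')\,dx\,dy=d_1$.

(iii) In $A_{12}^{(\nu,\kappa)}$ the denominator $d_k$ should be $d_k^{(\nu,\kappa)}$.

Corrections (i) and (ii) agree with the general formulas
\cite[(1.7)]{BR05} and \cite[(2.12)--(2.17)]{Nag07}.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Lemma \ref{lem:key}}

We first recall the two integration formulas. For a $\sigma$-finite measure
$\lambda$ on $\Lambda$, and functions with all products $U_jV_k$ integrable,
Andr\'eief's formula is
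\begin{equation}\label{eq:And}
\int_\W\det_{j,l}[U_j(x_l)]\det_{k,l}[V_k(x_l)]\prod_{l=1}^N\lambda(dx_l)
=\det_{j,k}\Big[\int_\Lambda U_jV_k\,d\lambda\Big].
\end{equation}
To see this, replace $\int_\W$ by $\frac1{N!}\int_{\Lambda^N}$ and expand.
Atoms of $\lambda$ are allowed, because the integrand vanishes when two coordinates
coincide. For $f_0,\dots,f_{N-1}\in\cF$, de Bruijn's formula is
\begin{equation}\label{eq:dB}
\int_\W\det_{j,k}[f_{k-1}(0,x_j)]\prod_{j=1}^Nw(x_j)\,d\x=\Pf(\bff).
\end{equation}
Indeed, take the Pfaffian of $(\sgn(x_k-x_j))_{j,k}$, adding the point
$x_{N+1}=+\infty$ if $N$ is odd. It is antisymmetric in $x_1,\dots,x_N$ and equals
$1$ on $\W$. Integrate it against $\prod_jf_{j-1}(0,x_j)w(x_j)$ over $\Lambda^N$.
Splitting $\Lambda^N$ into $N!$ chambers gives the left side of (\ref{eq:dB}), and
expanding the Pfaffian gives the right side.

\medskip
\noindent{\it Step 1: adding atoms.}
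For $u=(u_1,\dots,u_n)\in[0,\infty)^n$ put
\[
\lambda_m(dy)=dy+\sum_{i:\,s_i=t_m}u_i\,\delta_{y_i}(dy),\qquad
\Phi(u)=\int_{\W^M}\mathsf p(\x^{(1)},\dots,\x^{(M)})\prod_{m,j}\lambda_m(dx_j^{(m)}).
\]
This integral and those in Step 2 converge absolutely, even with all determinants
expanded. The reason is that $f\mapsto\int p(t,y|\cdot)f(y)\lambda_m(dy)$ preserves
polynomial growth and that $w$ has finite moments.
Replace each $\int_\W$ by $\frac1{N!}\int_{\Lambda^N}$. The $N_m$ atoms at time
$t_m$ can be assigned to distinct coordinates of $\x^{(m)}$ in $N!/(N-N_m)!$ ways.
So $\Phi$ is a polynomial with $\Phi(0)=1$, and by (\ref{eq:rho}) its coefficient
of $u_1\cdots u_n$ is $\rho(z_1,\dots,z_n)$.

\medskip
\noindent{\it Step 2: integration.}
Since the times are ordered,
\begin{equation}\label{eq:tri}
G_{z_i}(z_l)=0\qquad\text{for }i\le l .
\end{equation}
Hence the equation
\begin{equation}\label{eq:f}
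f_k=q_k+\sum_{i=1}^nu_if_k(z_i)\,G_{z_i}
\end{equation}
determines $f_k(z_n),f_k(z_{n-1}),\dots,f_k(z_1)$ in turn, and so defines
$f_k\in\cF$. We have $f_k(t_M,\cdot)=q_k(t_M,\cdot)$ and
\[
\int_\Lambda p(t_m-t_{m-1},y|x)f_k(t_m,y)\lambda_m(dy)=f_k(t_{m-1},x),
\qquad 1\le m\le M .
\]
Indeed, by (\ref{eq:mart}) and the Chapman--Kolmogorov equation, the Lebesgue part
of $\lambda_m$ reproduces $q_k$ and the terms of (\ref{eq:f}) with $s_i>t_m$.
The atoms supply the terms with $s_i=t_m$, and the remaining terms vanish at both
times.

In (\ref{eq:joint}), $h_N(\x^{(M)})$ is a constant multiple of
$\det[f_{k-1}(t_M,x_j^{(M)})]$. Integrate out $\x^{(M)},\dots,\x^{(1)}$ by
(\ref{eq:And}), and then $\x^{(0)}$ by (\ref{eq:dB}). This gives
$\Phi(u)=c\,\Pf(\bff)$ with $c$ independent of $u$. At $u=0$ it reads
$1=c\,\Pf(\bq)$. Thus $\Pf(\bq)\neq0$ and $\Phi(u)=\Pf(\bff)/\Pf(\bq)$.

\medskip
\noindent{\it Step 3: elimination.}
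Let $\one_{z_i}\in\cF$ be the indicator function of the single point $z_i$, and put
$g_i=u_iG_{z_i}-\one_{z_i}$. We claim that
\begin{equation}\label{eq:elim}
\Pf(\bq,e_{z_1},g_1,\dots,e_{z_n},g_n)=\Pf(\bff).
\end{equation}
On the left we may replace each $q_k$ by
\[
\tilde f_k=q_k+\sum_if_k(z_i)\,g_i=f_k-\sum_if_k(z_i)\one_{z_i},
\]
which vanishes at $z_1,\dots,z_n$. By (\ref{eq:tri}), $e_{z_n}$ now pairs to zero
with every argument except its right neighbour $g_n$, and
$[e_{z_n},g_n]=-g_n(z_n)=1$. So the last two arguments can be deleted.
In the same way we delete $e_{z_{n-1}},g_{n-1}$, and so on, until
$\Pf(\tilde\bff)$ remains. This Pfaffian involves only values at time $0$, where
$\tilde f_k=f_k$. This proves (\ref{eq:elim}).

The left side of (\ref{eq:elim}) is linear in each $g_i$. Taking the coefficient of
$u_1\cdots u_n$ therefore gives (\ref{eq:key}).

\medskip
\noindent{\it Step 4: the kernel.}
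Since $\Pf(\bq)\ne0$, the form is nondegenerate on $Q$, and $v^\perp$ is well
defined. Replacing $e_{z_i},G_{z_i}$ by $e_{z_i}^\perp,G_{z_i}^\perp$ does not
change the numerator of (\ref{eq:key}), and it makes the matrix block diagonal.
The block $\Pf(\bq)$ cancels, which leaves (\ref{eq:pf}) with the kernel
(\ref{eq:gram}). The entries of this kernel are polynomials in the pairings among
$\bq,e_z,G_z,e_{z'},G_{z'}$. These pairings are continuous in $(x,y)$ by dominated
convergence. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Two lemmas used for both theorems}

We call $(B_k)$ {\it skew-orthogonal with norms $d_k$} if $[B_{2k},B_{2k+1}]=d_k$
and $[B_j,B_k]=0$ for all other pairs $j<k$. Only the values at time $0$ matter
here, so the definition also applies to polynomials on $\Lambda$.

\begin{lem}[cf.\ \cite{AFNM00}]\label{lem:skew}
Let $\sigma=1$, and let $\chi(x)=2$ for BM and $\chi(x)=2x$ for BESQ$^{(\nu)}$.
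Put $Dg=-(\chi wg)'/w$. Let $P_n$ be orthogonal polynomials for the weight
$\chi w^2$, with $P_{-1}=0$. Suppose that each $DP_n$ is a linear combination of
$P_{n+1}$ and $P_{n-1}$ in which $P_{n+1}$ has a nonzero coefficient. Then
$P_0,DP_0,P_2,DP_2,\dots$ is skew-orthogonal with norms
$2\int_\Lambda P_{2k}^2\chi w^2dx$.
\end{lem}

\begin{proof}
For a polynomial $g$, the function $\chi wg$ vanishes at both ends of $\Lambda$.
Performing the $y$-integral in (\ref{eq:form}) therefore gives
$[f,Dg]=2\int fg\,\chi w^2dx$. By orthogonality, this yields the stated values of
$[P_{2j},DP_{2k}]$ and shows that $[DP_{2j},DP_{2k}]=0$. It also shows that
$[P_{2j},DP_{2k+1}]=0$, so $[P_{2j},P_{2k+2}]$ is a multiple of $[P_{2j},P_{2k}]$.
Induction from $k=j$ gives $[P_{2j},P_{2k}]=0$ for all $k\ge j$.
\end{proof}

\begin{lem}\label{lem:series}
Let $N$ be even, let $(\varphi_j)$ be a family of martingale polynomials, and let
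$\beta=\alpha^{-1}$. Assume the following.
\begin{itemize}
\item[\rm(a)] The family $(B_k)$ of (\ref{eq:BC}) is skew-orthogonal with norms $d_k$.
\item[\rm(b)] For $0\le s<t$ we have $p(t-s,y|x)=\sum_j\varphi_j(z)\psi_j(z')$.
\item[\rm(c)] There are numbers $\omega_j>0$ and a strictly increasing function
$\theta$ with $\theta(0)=1$ such that, for each $z$ and each $R>1$, the sequences
\[
\frac{|\varphi_j(z)|}{\omega_j\theta(s)^j},\qquad
\frac{\|\varphi_j\|}{\omega_j},\qquad
\omega_j\theta(s)^j|\psi_j(z)|,\qquad
\max_{k\le j}\frac{\omega_k}{\omega_j}\big(|\alpha_{j,k}|+|\beta_{j,k}|\big)
\]
are $O(R^j)$.
\end{itemize}
Then the series in (\ref{eq:BC}) and (\ref{eq:A}) converge absolutely at positive
times, and the kernel (\ref{eq:gram}) with $q_k=B_k$ satisfies (\ref{eq:A}).
\end{lem}

\begin{proof}
Let $t>0$. By (c), $\beta_{j,k}\psi_j(z')=O(R^j\theta(t)^{-j})$ for fixed $k$ and
every $R>1$, so the series for $C_k(z')$ converges absolutely. Also by (c), $B_k$
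satisfies the same two bounds as $\varphi_k$. Hence, for every $R>1$,
\[
\sum_{k\le j}|\psi_j(z')\beta_{j,k}B_k(z)|=O\Big(\frac{R^j\theta(s)^j}{\theta(t)^j}\Big),
\qquad
\sum_{k\le j}|\psi_j(z')\beta_{j,k}|\,\|B_k\|=O\Big(\frac{R^j}{\theta(t)^j}\Big).
\]
We may therefore substitute $\varphi_j=\sum_k\beta_{j,k}B_k$ in (b) and rearrange.
This gives
\begin{equation}\label{eq:exp}
G_{z'}=\sum_{k\ge0}\frac{C_{2k}(z')B_{2k+1}-C_{2k+1}(z')B_{2k}}{d_k},
\end{equation}
with absolute convergence at every $z$ with $s<t$, and also in the seminorm
$\|\cdot\|$. Since $|[f,g]|\le\|f\|\|g\|$, we may pair (\ref{eq:exp}) term by term,
first with $B_k$, using (a), and then with $G_z$. We find
\begin{equation}\label{eq:pair}
[B_k,G_{z'}]=C_k(z'),\qquad [G_z,G_{z'}]=-\sum_{k\ge0}T_k^{CC}.
\end{equation}
By (a) again,
$v^\perp=v-\sum_{k<N/2}([B_{2k},v]B_{2k+1}-[B_{2k+1},v]B_{2k})/d_k$. Thus
\[
[v_1^\perp,v_2^\perp]=[v_1,v_2^\perp]
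=[v_1,v_2]+\sum_{k<N/2}
\frac{[B_{2k+1},v_1][B_{2k},v_2]-[B_{2k},v_1][B_{2k+1},v_2]}{d_k}.
\]
Inserting $[B_k,e_z]=B_k(z)$, $[e_z,e_{z'}]=0$, $[e_z,G_{z'}]=-G_{z'}(z)$ and
(\ref{eq:pair}) gives the first two lines of (\ref{eq:A}). The last line follows by
evaluating (\ref{eq:exp}) at $z$.
\end{proof}

In both theorems the $\varphi_j$ are constant multiples of the translated martingale
polynomials of Section 2. So Lemma \ref{lem:key} gives the Pfaffian property for
all $N$, and it remains to check that $\beta=\alpha^{-1}$ and that (a)--(c) hold.
A change of variable in (\ref{eq:form}) shows that $[\varphi_j,\varphi_k]$ does not
depend on $\sigma$, so we check (a) with $\sigma=1$. The classical identities for
$H_j$ and $L_j^\nu$ quoted below are in \cite[Chapter 18]{NIST}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem \ref{thm:BM}}

Here $B_{2k}=\varphi_{2k}$ and $B_{2k+1}=\varphi_{2k+1}-4k\varphi_{2k-1}$.
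Solving this recursion for $\varphi_{2\ell+1}$ shows that $\beta=\alpha^{-1}$.

(a) The relations $H_n'=2nH_{n-1}$ and $2xH_n=H_{n+1}+2nH_{n-1}$ give
\[
DH_n=2xH_n-2H_n'=H_{n+1}-2nH_{n-1}.
\]
At time $0$ we thus have $B_{2k}=H_{2k}$ and $B_{2k+1}=DH_{2k}$.
Lemma \ref{lem:skew} applies, with norms $4\int H_{2k}^2e^{-x^2}dx=d_k$.

(b) This is Mehler's formula
\[
\sum_{j\ge0}\frac{r^j}{2^jj!}H_j(\xi)H_j(\eta)
=\frac1{\sqrt{1-r^2}}\exp\Big(\eta^2-\frac{(\eta-r\xi)^2}{1-r^2}\Big),\qquad 0<r<1,
\]
with $r^2=\tau(s)/\tau(t)$, $\xi=x/\sqrt{\tau(s)}$ and $\eta=y/\sqrt{\tau(t)}$.

(c) Take $\omega_j=\sqrt{2^jj!}$ and $\theta=\sqrt\tau/\sigma$. At $\xi=\eta$ the
terms in Mehler's formula are nonnegative, so
\[
|H_j(\xi)|\le(1-r^2)^{-1/4}\,\omega_j\,r^{-j/2}e^{r\xi^2/(1+r)},\qquad 0<r<1 .
\]
Since $r/(1+r)<1/2$ and $r$ can be taken close to $1$, the first three bounds
follow. The fourth follows from $4k\le\omega_{2k+1}/\omega_{2k-1}$, which implies
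$|\alpha_{j,k}|,|\beta_{j,k}|\le\omega_j/\omega_k$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem \ref{thm:BESQ}}

Put $P_n=L_n^{2a+1}$ and $P_{-1}=0$. The generating function
\begin{equation}\label{eq:gen}
\sum_{j\ge0}L_j^\nu(\xi)u^j=(1-u)^{-\nu-1}e^{-\xi u/(1-u)},\qquad |u|<1,
\end{equation}
gives $P_k=\sum_jb^+_{k-j}L^\nu_j$ and $L^\nu_j=\sum_kb^-_{j-k}P_k$.
By the first relation, at time $0$ and with $\sigma=1$,
\[
B_{2k}=P_{2k},\qquad B_{2k+1}=r_kP_{2k-1}-P_{2k+1}.
\]
Hence $P_{2\ell+1}=-\sum_{k\le\ell}B_{2k+1}\prod_{i=k+1}^\ell r_i$.
Inserting this in the second relation shows that $\beta=\alpha^{-1}$.

(a) The relations
\begin{align*}
xP_n'&=nP_n-(n+2a+1)P_{n-1},\\
xP_n&=-(n+1)P_{n+1}+(2n+2a+2)P_n-(n+2a+1)P_{n-1}
\end{align*}
give
\[
DP_n=(x-2a-2)P_n-2xP_n'=(n+2a+1)P_{n-1}-(n+1)P_{n+1}.
\]
Thus $B_{2k+1}=DP_{2k}/(2k+1)$. By Lemma \ref{lem:skew}, $(B_k)$ is skew-orthogonal
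with norms $\frac{4}{2k+1}\int_0^\infty P_{2k}^2\,x^{2a+1}e^{-x}dx=d_k$.

(b) This is the Hille--Hardy formula
\[
\sum_{j\ge0}\frac{j!\,r^j}{\Gamma(j+\nu+1)}L_j^\nu(\xi)L_j^\nu(\eta)
=\frac{e^{-r(\xi+\eta)/(1-r)}}{(1-r)(r\xi\eta)^{\nu/2}}\,
I_\nu\Big(\frac{2\sqrt{r\xi\eta}}{1-r}\Big),\qquad 0<r<1,
\]
with $r=\tau(s)/\tau(t)$, $\xi=x/\tau(s)$ and $\eta=y/\tau(t)$.

(c) Take $\omega_j=1$ and $\theta=\tau/\sigma^2$. On the circle $|u|=r<1$ we have
$\operatorname{Re}\{-u/(1-u)\}\le r/(1+r)$. Cauchy's estimate in (\ref{eq:gen})
therefore gives
\[
|L_j^\nu(\xi)|\le(1-r)^{-\nu-1}r^{-j}e^{r\xi/(1+r)},\qquad\xi>0 .
\]
Since $r/(1+r)<1/2$ and $j!/\Gamma(j+\nu+1)$ grows at most polynomially, the first
three bounds follow. For $n,\ell\le j$, the numbers $|b_n^\pm|$ and
$|\prod_{i=k+1}^\ell r_i|$ are at most $\prod_{i=1}^j(1+K/i)$, where $K$ depends
only on $a$ and $\nu$. This product grows polynomially in $j$, which gives the
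fourth bound. \qed

\begin{small}
\begin{thebibliography}{99}

\bibitem{AFNM00}
Adler, M., Forrester, P.J., Nagao, T., van Moerbeke, P.:
Classical skew orthogonal polynomials and random matrices.
J. Stat. Phys. {\bf 99}, 141--170 (2000)

\bibitem{And}
Andr\'eief, C.:
Note sur une relation entre les int\'egrales d\'efinies des produits des fonctions.
M\'em. Soc. Sci. Phys. Nat. Bordeaux (3) {\bf 2}, 1--14 (1886)

\bibitem{BR05}
Borodin, A., Rains, E.M.:
Eynard--Mehta theorem, Schur process, and their Pfaffian analogs.
J. Stat. Phys. {\bf 121}, 291--317 (2005); arXiv:math-ph/0409059

\bibitem{dB55}
de Bruijn, N.G.:
On some multiple integrals involving determinants.
J. Indian Math. Soc. {\bf 19}, 133--151 (1955)

\bibitem{Dys62}
Dyson, F.J.:
A Brownian-motion model for the eigenvalues of a random matrix.
J. Math. Phys. {\bf 3}, 1191--1198 (1962)

\bibitem{FNH99}
Forrester, P.J., Nagao, T., Honner, G.:
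Correlations for the orthogonal-unitary and symplectic-unitary transitions at the
hard and soft edges. Nucl. Phys. B {\bf 553}, 601--643 (1999)

\bibitem{K12}
Katori, M.:
Determinantal process starting from an orthogonal symmetry is a Pfaffian process.
J. Stat. Phys. {\bf 146}, 249--263 (2012); arXiv:1104.1864

\bibitem{K14}
Katori, M.:
Determinantal martingales and noncolliding diffusion processes.
Stochastic Process. Appl. {\bf 124}, 3724--3768 (2014); arXiv:1305.4412

\bibitem{KNT04}
Katori, M., Nagao, T., Tanemura, H.:
Infinite systems of non-colliding Brownian particles.
Adv. Stud. Pure Math. {\bf 39}, 283--306 (2004)

\bibitem{KT07}
Katori, M., Tanemura, H.:
Infinite systems of noncolliding generalized meanders and Riemann--Liouville
differintegrals. Probab. Theory Relat. Fields {\bf 138}, 113--156 (2007)

\bibitem{KT10}
Katori, M., Tanemura, H.:
Non-equilibrium dynamics of Dyson's model with an infinite number of particles.
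Commun. Math. Phys. {\bf 293}, 469--497 (2010)

\bibitem{KT11}
Katori, M., Tanemura, H.:
Noncolliding squared Bessel processes.
J. Stat. Phys. {\bf 142}, 592--615 (2011)

\bibitem{Knu96}
Knuth, D.E.:
Overlapping Pfaffians.
Electron. J. Combin. {\bf 3}(2), R5 (1996)

\bibitem{KO01}
K\"onig, W., O'Connell, N.:
Eigenvalues of the Laguerre process as non-colliding squared Bessel processes.
Electron. Commun. Probab. {\bf 6}, 107--114 (2001)

\bibitem{Nag07}
Nagao, T.:
Pfaffian expressions for random matrix correlation functions.
J. Stat. Phys. {\bf 129}, 1137--1158 (2007); arXiv:0708.2036

\bibitem{NF99}
Nagao, T., Forrester, P.J.:
Quaternion determinant expressions for multilevel dynamical correlation functions
of parametric random matrices. Nucl. Phys. B {\bf 563}, 547--572 (1999)

\bibitem{NKT03}
Nagao, T., Katori, M., Tanemura, H.:
Dynamical correlations among vicious random walkers.
Phys. Lett. A {\bf 307}, 29--35 (2003)

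\bibitem{NIST}
Olver, F.W.J., Lozier, D.W., Boisvert, R.F., Clark, C.W. (eds.):
NIST Handbook of Mathematical Functions.
Cambridge University Press (2010)

\bibitem{PM83}
Pandey, A., Mehta, M.L.:
Gaussian ensembles of random Hermitian matrices intermediate between orthogonal
and unitary ones. Commun. Math. Phys. {\bf 87}, 449--468 (1983)

\bibitem{Rai00}
Rains, E.M.:
Correlation functions for symmetrized increasing subsequences.
arXiv:math/0006097

\bibitem{Ste90}
Stembridge, J.R.:
Nonintersecting paths, Pfaffians, and plane partitions.
Adv. Math. {\bf 83}, 96--131 (1990)

\bibitem{TW98}
Tracy, C.A., Widom, H.:
Correlation functions, cluster functions, and spacing distributions for random
matrices. J. Stat. Phys. {\bf 92}, 809--835 (1998)

\end{thebibliography}
\end{small}

\end{document}
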